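# The Power Method with Burst Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the distributed power method when row erasures come in bursts, and asks how much is lost by proceeding with stale coordinates instead of waiting for the stragglers. Suppose that outages last fewer than $B$ iterations and are separated by guard intervals. Waiting then reduces the error by a constant factor every $B$ iterations. We show that, near the solution, proceeding needs $\Theta(B^{1+\alpha})$ iterations in the worst case, where**

$$\alpha=\frac{2}{\pi}\arcsin\frac{\lambda_2}{2\lambda_1-\lambda_2}.$$

**The upper and lower bounds agree up to constants at every spectral gap and do not depend on the dimension. Without guard intervals, we prove that the same formula is asymptotically exact as $\lambda_2/\lambda_1$ tends to 0 and to 1.**

## I. Introduction

Let $A\in\mathbb R^{n\times n}$ be positive semi-definite (PSD), with eigenvalues $\lambda_1>\lambda_2\ge\cdots\ge\lambda_n$ and unit principal eigenvector $v_1$. Its rows are stored on servers that sometimes fail to respond. Let $P_t$ be the coordinate projection onto the rows erased at iteration $t$, and let $S_t=I-P_t$. Sacco, Cadambe, and Nazer [1] proposed the recursion

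$$x^{(t)}=P_tx^{(t-1)}+S_tA\,\frac{x^{(t-1)}}{\|x^{(t-1)}\|}.\tag{1}$$

Write $\theta_t$ for the angle between $x^{(t)}$ and $v_1$, and suppose that $\lambda_2/\lambda_1\le\Delta<1$. The analysis in [1] treats a variant of (1) that is given $\lambda_1$, with $m$ rows erased independently at each iteration. From a good start, $\sin^2\theta_t$ then decays at the rate $\Delta^2+\frac mn(1-\Delta^2)$.

A server that is slow now, however, tends to stay slow for a while. Suppose that outages last fewer than $B$ iterations. A controller that waits can repeat the same vector $B$ times, collect every row, and achieve

$$\sin^2\theta_t\le\Delta^{2\lfloor t/B\rfloor}\tan^2\theta_0.\tag{2}$$

Over the same span, (1) refreshes every coordinate at least once, and most coordinates many times. One might expect it to do at least as well. We ask: *what is the exact worst-case price of not waiting?*

The answer is a factor of $B^\alpha$. Define $\phi\in(0,\pi/2)$ and $\alpha\in(0,1)$ by

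$$s=\sin\phi=\frac{\Delta}{2-\Delta},\qquad c=\cos\phi=\frac{2\sqrt{1-\Delta}}{2-\Delta},\qquad\alpha=\frac{2\phi}{\pi}.\tag{3}$$

At $\Delta=0.9$, the value simulated in [1], the price is about $B^{0.61}$.

## II. Related Work

Power iterations with independently sampled rows are analyzed in [1]–[3]. Deterministic schedules are treated in [4] for spiked Gaussian matrices. Classical results on chaotic iterations [5], [6] allow very general schedules, but assume that the matrix is entrywise nonnegative or that its entrywise absolute value has spectral radius below one. Bursts with guard intervals are a standard model for streaming codes [7].

Near its fixed point, (1) is block coordinate descent on a quadratic, with an essentially cyclic schedule [8], [9]. The usual Cauchy–Schwarz analysis gives $O(B^2)$ iterations per constant-factor reduction. When each coordinate is updated exactly once per sweep, the loss is at most a squared logarithm, and this is attained [10], [11]. The polynomial gaps in [12] use condition numbers that grow with the dimension. To our knowledge, the exact growth in $B$ at a fixed spectral gap has not been determined when coordinates are updated repeatedly.

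We borrow several tools. The angle $\pi/2-\phi$ is complementary to the largest angle by which a positive matrix with condition number $1/(1-\Delta)$ can turn a vector [13]. Lemma 1 adapts the Helson–Szegő argument for the angle between past and future [14]. Section V uses Rademacher–Menshov chaining. The lower bound rests on theorems of Kato [15] and Krein [16], together with the back-and-forth sweep of symmetric Gauss–Seidel. The facts from fractional calculus used in the Appendix can be found in [17].

## III. Main Results

Fix $\Delta\in(0,1)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $\Delta$ and on any auxiliary exponent in use.

Call an erasure pattern *$B$-bounded* if every row is delivered at least once in any $B$ consecutive iterations. Call it *$B$-bursty* if, in addition, no row switches between erased and delivered more than twice within any $B$ consecutive iterations. Outages shorter than $B$ that are separated by at least $B$ deliveries are $B$-bursty. So is a round-robin schedule with $B$ blocks.

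**Theorem 1.** Let $\lambda_2/\lambda_1\le\Delta$, let the pattern be $B$-bursty, and set $\varepsilon=\|x^{(0)}/\lambda_1-v_1\|$. If $\varepsilon\le B^{-1-\alpha}/C$, then (1) satisfies

$$\sin^2\theta_t\le C\varepsilon^2\exp\left(-\frac{t}{CB^{1+\alpha}}\right)\quad\text{for all }t.\tag{4}$$

**Theorem 2.** Let $B\ge C$, $N=\lceil B/2\rceil$, and $n=4N$. There are a PSD matrix with $\lambda_2/\lambda_1\le\Delta$ and $v_1=\mathbf 1/\sqrt n$, and a $B$-bursty pattern of period $2N$ with exactly $n/2-2$ erasures per iteration, such that the following holds. Arbitrarily close to $\lambda_1v_1$, there are initializations with $\theta_0\neq0$ for which

$$\sin^2\theta_t\ge\frac12\exp\left(-\frac{Ct}{B^{1+\alpha}}\right)\sin^2\theta_0\tag{5}$$

at every multiple $t$ of the period.

The next result removes the limit on switching.

**Theorem 3.** Let $\beta\in(0,1)$ satisfy either

$$\cot\frac{\pi\beta}{2}<c\qquad\text{or}\qquad\sin\frac{\pi\beta}{2}>(1+2\beta)s.\tag{6}$$

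Then Theorem 1 holds for all $B$-bounded patterns, with $\beta$ in place of $\alpha$.

**Remark 1.** Let $\alpha^*$ be the infimum of the exponents that are valid for all $B$-bounded patterns. Theorem 2 gives $\alpha^*\ge\alpha$. The first condition in (6) reads $1-\beta<\frac2\pi\arctan c$, whereas $1-\alpha=\frac2\pi\arcsin c$. For small $\Delta$, the second holds with $\beta=\alpha+O(\Delta^2)$. Hence, for an absolute constant $K$,

$$0\le\alpha^*-\alpha\le K\Delta^2(1-\Delta)^{3/2}.$$

For example, $\alpha^*$ lies in $[0.033,0.036]$ at $\Delta=0.1$, in $[0.610,0.668]$ at $\Delta=0.9$, and in $[0.873,0.876]$ at $\Delta=0.99$.

**Remark 2.** Theorem 2 also holds for the recursion in [1] that is given $\lambda_1$. With the same matrix and the same number of erasures drawn independently, that recursion converges at rate at most $(1+\Delta^2)/2$ per iteration.

The exponent comes from comparing two angles. In each row, the iterate moves only while the row is delivered, and the residual essentially moves only while it is erased. In a fractional Sobolev norm of order $(1+\beta)/2$ in time, this keeps the two trajectories at an angle of at least $\pi\beta/2$ under bursty erasures. On the other hand, the residual is obtained from the error by a matrix that turns no vector by more than $\phi$. The two constraints meet at $\beta=\alpha$.

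## IV. Displacement Bounds

Rescale so that $\lambda_1=1$, and define

$$M=A-v_1v_1^\top,\qquad L=I-M,\qquad\mu=\sqrt{1-\Delta}.$$

Then $\mu^2I\preceq L\preceq I$. The derivative of $x\mapsto Ax/\|x\|$ at $v_1$ is $M$. So (1) maps the error $z=x-v_1$ to

$$(I-S_tL)z+O(\|z\|^2),\tag{7}$$

with an absolute constant for $\|z\|\le1/2$. We first study the linear part,

$$z_t=z_{t-1}+u_t,\qquad u_t=-S_tLz_{t-1}.\tag{8}$$

With $\|z\|_L^2=z^\top Lz$, one step lowers the energy by $2\|u_t\|^2-\|u_t\|_L^2$. Thus

$$\|u_t\|^2\le\|z_{t-1}\|_L^2-\|z_t\|_L^2\le2\|u_t\|^2.\tag{9}$$

Fix a window $t=1,\dots,N$ and let $D=\sum_{t=1}^N\|u_t\|^2$. We will bound $\|z_N-z_0\|$ in terms of $D$.

It is convenient to work in continuous time. A *path* is a continuous, piecewise linear function on $\mathbb R$ that has finitely many pieces and is constant near each of $\pm\infty$. Two real paths $(x,r)$ are *complementary* if there is a finite union $F$ of compact intervals such that $x'=0$ off $F$ and $r=0$ on $F$. For $0<\beta<1$, define

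$$\|f\|_\beta^2=\iint_{p<q}\frac{\|f(q)-f(p)\|^2}{(q-p)^{2+\beta}}\,dp\,dq,$$

with inner product $\langle\cdot,\cdot\rangle_\beta$. Writing $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, we have

$$\frac{\beta(1+\beta)}2\|f\|_\beta^2=\iint_{p<q}\frac{\langle f'(p),f'(q)\rangle}{(q-p)^\beta}\,dp\,dq=\Gamma(1-\beta)\sin\frac{\pi\beta}2\int|\xi|^{\beta-1}\|\widehat{f'}\|^2\frac{d\xi}{2\pi}.\tag{10}$$

Let $F_i$ be the union of the intervals $[t-1,t]$ over the iterations in the window at which row $i$ is delivered. Let $x$ interpolate $z_0,\dots,z_N$ linearly. Let $e_i$ interpolate the sequence that equals $(Lz_t)_i$ at the integers $t\in F_i$ and vanishes at the other integers of $[0,N]$. Extend both by constants, and put $r=(Lx-e)/\mu$. Each pair $(x_i,r_i)$ is complementary.

If row $i$ is delivered at iteration $t$, then $(Lz_{t-1})_i=-u_{t,i}$ and $(Lz_t)_i=-(Mu_t)_i$. Hence $\sum_{t=0}^N\|e(t)\|^2\le2D$. It follows that $e$ is the sum of a function with $H^1$ norm $O(\sqrt D)$ and two unit-length ramps of height $O(\sqrt D)$.

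Let $U,W,V$ be the Fourier transforms of $x',r',e'/\mu$. Then $W=LU/\mu-V$, and

$$\int|\xi|^{-b}\|V\|^2d\xi\le CD\quad\text{for each fixed }b\in(0,1).\tag{11}$$

The spectral gap enters through the form

$$Q(f,g)=2\operatorname{Re}\langle f,g\rangle-c\left(\|f\|^2+\|g\|^2\right).$$

The spectrum of $L/\mu$ lies in $[\mu,1/\mu]$, and $\mu+1/\mu=2/c$. Therefore $Q(f,Lf/\mu)\ge0$ for every $f$. At each frequency, this gives

$$Q(U,W)\ge-C\left(\|U\|\|V\|+\|V\|^2\right).\tag{12}$$

**Lemma 1.** If no row switches more than twice in the window, then $\|z_N-z_0\|^2\le CN^\alpha D$.

*Proof:* Fix a row $i$. Its switches cut $[0,N]$ into three consecutive intervals, some possibly empty. Let $f_1,f_2,f_3$ be the Fourier transforms of the restrictions of $x_i'+r_i'$ to these intervals, and set $o=f_1+f_3$. Then $(U_i,W_i)$ equals $(f_2,o)$ or $(o,f_2)$.

Let $\psi=\pi/2-\phi=(1-\alpha)\pi/2$, and define

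$$\ell_\pm=e^{\pm i\phi}f_1-f_2+e^{\mp i\phi}f_3,\qquad G=f_2\bar f_1+f_3\bar f_2-2cf_3\bar f_1.$$

Expand $|\ell_\pm|^2$, using $1-ce^{-i\phi}=se^{i\psi}$ and $e^{-2i\phi}-1=-2se^{i\psi}$. The result is the identity

$$Q(f_2,o)+c|\ell_\pm|^2=2s\operatorname{Re}\left(e^{\pm i\psi}G\right).\tag{13}$$

We choose weights that make the right side integrate to zero. Set

$$\kappa(\xi)=\frac1{N^{-1}+i\xi}=|\kappa|e^{i\vartheta},\qquad\nu=(1-\alpha)^2,\qquad\Psi=\kappa^{1-\alpha}+\kappa^\nu.$$

The function $\Psi$ is the Fourier transform of an integrable kernel supported on $[0,\infty)$. Convolution with this kernel moves supports only to the right, so $\int\Psi G\,d\xi=0$. Moreover, $\Psi=a_+e^{i\psi}+a_-e^{-i\psi}$, where

$$a_\pm=\frac{|\kappa|^{1-\alpha}\sin(\psi\pm(1-\alpha)\vartheta)+|\kappa|^\nu\sin(\psi\pm\nu\vartheta)}{\sin2\psi}.$$

Put $a=\min(a_+,a_-)$ and $\omega=a_++a_-$. By concavity of the sine on $[0,\pi]$, the first sine in the numerator is at least $(1-\alpha)\cos\vartheta=(1-\alpha)|\kappa|/N$. The second is at least $1/C$, because $\nu<1-\alpha$. Since $|\kappa|\le\min(N,|\xi|^{-1})$, we obtain

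$$a\ge(1-\alpha)N^{-1-\alpha}|\kappa|^2,\qquad\frac{\omega^2}{a}\le C\left(|\xi|^{-(1-\alpha^2)}+|\xi|^{-\nu}\right).\tag{14}$$

Let $d_i=f_2-co$. Then $\ell_++\ell_-=-2d_i$, so $|\ell_+|^2+|\ell_-|^2\ge2|d_i|^2$. Multiply (13) by $a_\pm$, add the two versions, integrate, and sum over rows:

$$\int\left(\omega\,Q(U,W)+2ca\|d\|^2\right)d\xi\le0.\tag{15}$$

For each row,

$$c^2Q(f_2,o)+2c|d_i|^2=c^3s^2|o|^2+2c^2s^2\operatorname{Re}(d_i\bar o)+c(2-c^2)|d_i|^2.$$

This form has determinant $c^4s^2>0$, so it is at least $|U_i|^2/C$. In (15), split $\omega=c^2a+(\omega-c^2a)$ and apply (12) to the second part. This yields

$$\int a\|U\|^2\le C\int\omega\left(\|U\|\|V\|+\|V\|^2\right).$$

By Young's inequality, (14), and (11),

$$\int a\|U\|^2\le C\int\frac{\omega^2}a\|V\|^2\le CD.$$

Finally, let $\chi$ be the trapezoid that equals 1 on $[0,N]$ and vanishes outside $[-N,2N]$. Then $z_N-z_0=\int\chi x'$, and

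$$\int|\hat\chi|^2|\kappa|^{-2}=2\pi\left(N^{-2}\|\chi\|_2^2+\|\chi'\|_2^2\right)\le C/N.$$

Cauchy–Schwarz and (14) give $\|z_N-z_0\|^2\le CN^{-1}\int|\kappa|^2\|U\|^2\le CN^\alpha D$. ∎

**Lemma 2.** If $\beta$ satisfies (6), then $\|z_N-z_0\|^2\le CN^\beta D$ for every erasure pattern.

*Proof:* By Lemma 3 or Lemma 4 in the Appendix, there is a constant $c'<c$ such that $|\langle x_i,r_i\rangle_\beta|\le c'\|x_i\|_\beta\|r_i\|_\beta$ for every row. Using (10),

$$\int|\xi|^{\beta-1}Q(U,W)\le-(c-c')\int|\xi|^{\beta-1}\|U\|^2.$$

Combining this with (12), Young's inequality, and (11) gives $\int|\xi|^{\beta-1}\|U\|^2\le CD$. Since $\int|\xi|^{1-\beta}|\widehat{1_{[0,N]}}|^2=CN^\beta$, the claim follows from Cauchy–Schwarz. ∎

## V. Proof of Theorems 1 and 3

For Theorem 1, set $\beta=\alpha$. Consider $B$ steps of (8), with $D=\sum_{t=1}^B\|u_t\|^2$. For an interval $J\subset\{1,\dots,B\}$, write $u_J=\sum_{t\in J}u_t$. Lemma 1 or Lemma 2 applies to every such interval, so

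$$\|u_J\|^2\le C|J|^\beta\sum_{t\in J}\|u_t\|^2.$$

Row $i$ is delivered at some iteration $\tau_i\le B$, and

$$(Lz_0)_i=-u_{\tau_i,i}-\sum_{t<\tau_i}(Lu_t)_i.$$

The range of this sum is a disjoint union of dyadic intervals, with at most one of each length. Summing over the dyadic intervals $J\subset\{1,\dots,B\}$ and using Minkowski's inequality,

$$\|Lz_0\|\le\sqrt D+\sum_{2^k\le B}\Big(\sum_{|J|=2^k}\|Lu_J\|^2\Big)^{1/2}\le CB^{\beta/2}\sqrt D.$$

Since $\|Lz_0\|\ge\mu\|z_0\|_L$, (9) now gives

$$\|z_B\|_L\le\left(1-B^{-\beta}/C\right)\|z_0\|_L.\tag{16}$$

Return to (1), and let the initial error have $L$-norm $\varepsilon'$, at most a small multiple of $B^{-1-\beta}$. Each linear step is nonexpansive in this norm. By (7) and induction, the error stays below $2\varepsilon'$ for $B$ steps, and it differs from the linear trajectory by at most $CB\varepsilon'^2$. This is at most half of the decrease in (16). So (16) holds for (1) with a larger constant.

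Repeating the argument over consecutive windows, and using $\sin\theta_t\le\|x^{(t)}-v_1\|$, proves (4). ∎

## VI. Proof of Theorem 2

We use two classical results, stated here for real matrices.

*Kato's inequality* [15, Theorem 1.1]. Let $K+K^\top\succ0$, $0<\gamma<1/2$, and $T=K^\gamma$. Then, for every vector $f$,

$$\|(T-T^\top)f\|\le\tan(\pi\gamma/2)\,\|(T+T^\top)f\|.$$

*Krein's extension theorem* [16]. Let $R_0$ be a linear map from a subspace of $\mathbb R^k$ into $\mathbb R^k$. Suppose that $\|R_0\|\le1$ and that $\langle R_0f,g\rangle=\langle f,R_0g\rangle$ on the subspace. Then $R_0$ extends to a symmetric matrix of norm at most 1.

### A. The Matrix

Let $Z$ be the $N\times N$ lower shift matrix, and set $\gamma=\alpha/2$. The matrix $K=(I-Z)^{-1}$ satisfies $K+K^\top=I+\mathbf 1\mathbf 1^\top$. Define

$$T=K^\gamma=\sum_{k\ge0}b_kZ^k,\qquad b_k=\prod_{j=1}^k\Big(1-\frac{1-\gamma}j\Big)\le(k+1)^{\gamma-1}.$$

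Bernoulli's inequality gives $(T\mathbf 1)_j=\prod_{k=1}^{j-1}(1+\gamma/k)\ge j^\gamma$. Hence

$$\sum_kb_k^2\le C,\qquad\|T\mathbf 1\|^2\ge N^{1+\alpha}/2.\tag{17}$$

Form the $2N\times N$ matrices

$$X=\begin{pmatrix}T^\top\\T\end{pmatrix},\qquad Y=\begin{pmatrix}T\\T^\top\end{pmatrix}.$$

Then $X^\top Y$ is symmetric. With $f_\pm=(T\pm T^\top)f$, we have

$$\|Xf\|^2=\|Yf\|^2=\frac{\|f_+\|^2+\|f_-\|^2}2,\qquad\langle Xf,Yf\rangle=\frac{\|f_+\|^2-\|f_-\|^2}2.$$

Kato's inequality says that $\|f_-\|\le\tan(\phi/2)\|f_+\|$. Thus $\langle Xf,Yf\rangle\ge c\|Xf\|^2$, and so $\|cYf-Xf\|\le s\|Xf\|$. Krein's theorem provides a symmetric contraction $R$ with $sRX=cY-X$. The matrix $L_0=(1-\Delta/2)(I+sR)$ then satisfies

$$(1-\Delta)I\preceq L_0\preceq I,\qquad L_0X=\mu Y.\tag{18}$$

### B. A Slow Sweep

For $t=1,\dots,N$, erase coordinates $t+1,\dots,t+N-1$ of $\mathbb R^{2N}$. The delivered coordinates are $1,\dots,t$ in the top half and $t,\dots,N$ in the bottom half. They contain the support of $X\delta_t$, where $\delta_t$ is the $t$-th standard basis vector.

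Define a comparison trajectory by

$$L_0y_0=-\mu\begin{pmatrix}T\mathbf 1\\0\end{pmatrix},\qquad y_t=y_{t-1}+X\delta_t.$$

By (18) and the triangular shape of $T$,

$$L_0y_{t-1}=\mu\begin{pmatrix}-T\sum_{j\ge t}\delta_j\\T^\top\sum_{j<t}\delta_j\end{pmatrix},\qquad S_tL_0y_{t-1}=-\mu\begin{pmatrix}\delta_t\\0\end{pmatrix}.$$

Therefore $y_t=(I-S_tL_0)y_{t-1}+\epsilon_t$, where $S_t\epsilon_t=\epsilon_t$. By (17), $\|\epsilon_t\|\le C$.

Let $z_t$ follow (8) with matrix $L_0$ and $z_0=y_0$. Put $w_t=y_t-z_t$ and $g_t=S_tL_0w_{t-1}$. Then $w_t=w_{t-1}+\epsilon_t-g_t$, so

$$\|w_t\|_{L_0}^2-\|w_{t-1}\|_{L_0}^2\le2\langle g_t,\epsilon_t-g_t\rangle+\|\epsilon_t-g_t\|^2=\|\epsilon_t\|^2-\|g_t\|^2.$$

Since $w_0=0$, summing gives $\sum_t\|g_t\|^2\le CN$. The true steps are $u_t=g_t-S_tL_0y_{t-1}$, so $\sum_t\|u_t\|^2\le CN$ as well.

By (9), the sweep removes at most $CN$ units of energy. By (17), the initial energy is at least $\|L_0z_0\|^2\ge\mu^2N^{1+\alpha}/2$. The sweep operator $\Phi=(I-S_NL_0)\cdots(I-S_1L_0)$ thus satisfies

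$$\rho:=\|\Phi\|_{L_0}^2\ge1-CN^{-\alpha}.\tag{19}$$

Also $\rho<1$, by (16) applied to this sweep.

### C. The Periodic Pattern

Follow the sweep by the same erasure sets in reverse order, and repeat. Each coordinate switches at most twice per period, and each outage lasts at most $2N-2<B$ iterations. The pattern is therefore $B$-bursty.

Each factor $I-S_tL_0$ is self-adjoint in the $L_0$ inner product. One period therefore acts as $\Phi^*\Phi$, which has norm $\rho$ and an eigenvector $f$ with eigenvalue $\rho$.

Replace each coordinate by two rows that are always erased together. With $h=(1,-1)^\top/\sqrt2$, set

$$A=\frac1n\mathbf 1\mathbf 1^\top+(I-L_0)\otimes hh^\top.$$

This matrix is PSD, with $\lambda_1=1$, $v_1=\mathbf 1/\sqrt n$, and $\lambda_2\le\Delta$. By (7), one period of (1) maps the error $z$ to $(\Phi^*\Phi\otimes hh^\top)z+O(\|z\|^2)$.

Normalize $\|f\|_{L_0}=1$ and start at $v_1+\varepsilon f\otimes h$. For all sufficiently small $\varepsilon$, induction shows that the error after $k$ periods has $L$-norm at most $2\varepsilon\rho^k$. The quadratic terms then contribute

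$$O\Big(\sum_{j<k}\rho^{k-1-j}\varepsilon^2\rho^{2j}\Big)=O(\varepsilon^2\rho^k),$$

with a constant that may depend on $B$ but not on $k$. The error is therefore $\varepsilon\rho^k(f\otimes h+O(\varepsilon))$. Since $f\otimes h\perp v_1$, we get $\sin^2\theta_{2Nk}\ge\frac12\rho^{2k}\sin^2\theta_0$ for small $\varepsilon$. Together with (19), this proves (5).

Up to normalization, the recursion in Remark 2 is $x\mapsto(P_t+S_tA)x$. After $k$ periods, it gives exactly $v_1+\varepsilon\rho^kf\otimes h$, so the same bound holds. ∎

## VII. Conclusions and Future Work

Under burst erasures, the worst-case price of not waiting for stragglers is a factor of $\Theta(B^\alpha)$, with $\alpha$ given by (3). A single block of silent servers, sliding back and forth, attains it.

For patterns with unrestricted switching, we have located the exponent only to within the error in Remark 1. We expect that $\alpha^*=\alpha$ at every gap, but have not proved it. It would follow if the cotangent in Lemma 3 could be replaced by a cosine. Our upper bounds are also local, and we have not studied bursts far from the fixed point.

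## Appendix

This appendix proves the two angle bounds used in Lemma 2. Throughout, $(x,r)$ is a complementary pair with $F\neq\emptyset$, and $0<\beta<1$. The components of $\mathbb R\setminus F$ are called *gaps*.

**Lemma 3.** $|\langle x,r\rangle_\beta|\le\cot(\pi\beta/2)\,\|x\|_\beta\|r\|_\beta$.

*Proof:* Replace $r$ by $\operatorname{sgn}(r)(|r|-\epsilon)_+$, tapered linearly to zero between $|t|=1/\epsilon$ and $|t|=2/\epsilon$. This changes $r$ by $o(1)$ in $\|\cdot\|_\beta$ as $\epsilon\to0$. We may therefore assume that $\eta=|r|$ has compact support disjoint from $F$. With $d(p,q)=|x(q)-x(p)|$,

$$|\langle x,r\rangle_\beta|\le\iint_{\mathbb R^2}\frac{\eta(t)\,d(t,q)}{|q-t|^{2+\beta}}\,dq\,dt.\tag{20}$$

Fix a gap $J$. Let $\eta_J=\eta1_J$, and let $x_J$ be the value of $x$ on $J$. Define $f=|x-x_J|$ to the right of $J$, $f=-|x-x_J|$ to the left of $J$, and $f=0$ on $J$. Let $H$ be the Hilbert transform, with kernel $1/(\pi t)$. The function $H\eta_J$ is nonincreasing on each side of $J$, nonpositive on the left, and nonnegative on the right.

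For $p<q$, we claim that

$$\big(d(p,q)-f(q)+f(p)\big)\big(H\eta_J(p)-H\eta_J(q)\big)\ge0.\tag{21}$$

If $p$ or $q$ lies in $J$, the first factor vanishes. If they lie on the same side of $J$, both factors are nonnegative. If they lie on opposite sides, both are nonpositive. In the last two cases, the sign of the first factor is the triangle inequality.

Let $k_e$ and $k_o$ be the finite-part distributions $|t|^{-2-\beta}$ and $\operatorname{sgn}(t)|t|^{-2-\beta}$. The Fourier transform of $t_+^{-2-\beta}$ is $\Gamma(-1-\beta)(i\xi)^{1+\beta}$, so $Hk_e=\tan(\pi\beta/2)k_o$. Also $\langle f,g\rangle_\beta=-\int f\,(k_e*g)$. Since $f$ vanishes near the support of $\eta_J$, integrating (21) gives

$$\iint_{p<q}\frac{d(p,q)\big(H\eta_J(p)-H\eta_J(q)\big)}{(q-p)^{2+\beta}}\ge-\langle f,H\eta_J\rangle_\beta=\tan\frac{\pi\beta}2\iint_{\mathbb R^2}\frac{\eta_J(t)\,d(t,q)}{|q-t|^{2+\beta}}.$$

Sum over the gaps. By Cauchy–Schwarz, the left side is then at most

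$$\|x\|_\beta\|H\eta\|_\beta=\|x\|_\beta\|\eta\|_\beta\le\|x\|_\beta\|r\|_\beta.$$

Comparing with (20) completes the proof. ∎

**Lemma 4.** Let $\sigma=\sin(\pi\beta/2)$. Then

$$\langle x,r\rangle_\beta^2\le\Big(1-\frac{\sigma^2}{(1+2\beta)^2}\Big)\|x\|_\beta^2\|r\|_\beta^2.$$

*Proof:* Since $r$ may be multiplied by any real number, it suffices to show that $\sigma\|x\|_\beta\le(1+2\beta)\|y\|_\beta$ for $y=x+r$. Let $\mathcal E(f)$ denote the quantity in (10), and let $\Lambda=\Gamma(\beta)\Gamma(1-\beta)=\pi/\sin\pi\beta$. Define

$$h(t)=\int_{p<t}(t-p)^{-\beta}x'(p)\,dp.$$

Let $g=h$ on $F$, $g=h(b)$ on each bounded gap $(a,b)$, and $g=0$ on the unbounded gaps. Then $g$ has compact support and bounded variation. Since $r$ vanishes on $F$, we have $\int gr'=0$, and hence

$$\int gy'=\int gx'=\int hx'=\mathcal E(x).\tag{22}$$

Next define the fractional derivative

$$k(t)=-\int_{q>t}(q-t)^{\beta-1}dg(q)=(1-\beta)\int_t^\infty\frac{g(t)-g(q)}{(q-t)^{2-\beta}}\,dq.$$

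Its pairing with $g$ is

$$E:=\int gk=\frac{1-\beta}2\iint_{t<q}\frac{(g(t)-g(q))^2}{(q-t)^{2-\beta}}=\Gamma(\beta)\,\sigma\int|\xi|^{1-\beta}|\hat g|^2\frac{d\xi}{2\pi}.$$

Cauchy–Schwarz in frequency, applied to (22), gives

$$\Lambda\sigma^2\mathcal E(x)^2\le E\,\mathcal E(y).\tag{23}$$

It remains to bound $E$. Fubini's theorem and the Beta integral give $\int hk=\Lambda\int gx'=\Lambda\mathcal E(x)$. The product $(g-h)k$ vanishes on $F$ and on both unbounded gaps. Thus

$$E-\Lambda\mathcal E(x)=\sum_J\int_J(g-h)k,\tag{24}$$

where the sum is over the bounded gaps $J=(a,b)$.

For $t\in J$, the second formula for $k(t)$ involves only $q\ge b$. Cauchy–Schwarz in $q$ therefore yields

$$\sum_J\int_J(b-t)^{1-\beta}k(t)^2dt\le2E.\tag{25}$$

Integration by parts shows that, for $t\in J$,

$$g(t)-h(t)=-\beta(1+\beta)\int_t^b\!\int_{-\infty}^a\frac{x(q)-x(p)}{(q-p)^{2+\beta}}\,dp\,dq.$$

Let $X_J$ be the contribution to $\|x\|_\beta^2$ from the pairs with $q\in J$. By Cauchy–Schwarz,

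$$(g(t)-h(t))^2\le\beta(1+\beta)X_J\left[(t-a)^{-\beta}-(b-a)^{-\beta}\right].$$

The integral of the bracket against $(b-t)^{\beta-1}$ over $J$ equals $\Lambda-1/\beta=\Lambda\delta^2$, where $\delta^2=1-\frac{\sin\pi\beta}{\pi\beta}$. Hence

$$\sum_J\int_J(b-t)^{\beta-1}(g-h)^2dt\le2\Lambda\delta^2\mathcal E(x).\tag{26}$$

Combining (24)–(26) gives $E\le\Lambda\mathcal E(x)+2\delta\sqrt{\Lambda\mathcal E(x)E}$. Since $\delta\le\min(1,\pi\beta/\sqrt6)$,

$$E\le\left(\delta+\sqrt{1+\delta^2}\right)^2\Lambda\mathcal E(x)\le(1+2\beta)^2\Lambda\mathcal E(x).$$

Substituting into (23) proves the claim. ∎
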